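# THE ASYMPTOTIC MEAN OF THE FOUR-OPERATOR LINEAR MODEL WITH POSITIVE LEARNING RATES IS EITHER CONSTANT OR NON-HOLONOMIC IN THE STEP SIZE

Claude

*Autonomous unpublished manuscript*

Let the four learning rates of the Bush–Mosteller linear model be positive multiples of a step size $\theta$, suppose that there are no absorbing barriers, and let $m(\theta)$ be the asymptotic probability of the first response. It is shown that either $m$ is constant or it cannot be continued meromorphically half way around $\theta=0$. In the second case $m$ is not algebraic, satisfies no linear differential equation with polynomial coefficients, and is not the sum of a power series in $\theta$. One linear condition on the rates decides between the cases. If the rates are not all equal, then for almost every reinforcement schedule $m$ has a natural boundary and satisfies no algebraic differential equation.

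## 1. *Introduction*

On trial $n$ of a learning experiment a subject makes response $A_1$ with probability $p_n$, and otherwise makes $A_2$. After $A_i$ the outcome $O_{ij}$ occurs with probability $\pi_{ij}$, where $\pi_{i1}+\pi_{i2}=1$. In the four-operator linear model of Bush and Mosteller [1955] the effect of this event is

$$p_{n+1}=g_{ij}(p_n),\qquad g_{ij}(p)=p+\theta c_{ij}(\delta_{1j}-p).$$

We assume that

$$\pi_{12}>0,\qquad \pi_{21}>0,\qquad c_{ij}>0\ \text{ for all } i,j. \tag{1}$$

For $0<\theta<1/\max c_{ij}$ the distribution of $p_n$ has a limit $F_\theta$ that is independent of $p_1$ [Norman, 1968, Theorem 3.1]. Write $m_k(\theta)$ for its $k$th moment. The mean $m=m_1$ is the model's most basic prediction, the long-run proportion of $A_1$ responses.

Norman and Graham [1968] pointed out that this mean was unknown, and supplied a normal approximation to $F_\theta$ for small $\theta$. The difficulty, already met by Bush and Mosteller, is that the equation for each moment involves the next one. Later work has improved the approximations. For related recursions there are expansions in the step size [Dieuleveut, Durmus, & Bach, 2020] and error bounds for the normal approximation [Wang et al., 2026; Zhang & Xie, 2026], and there are rapidly convergent algorithms for stationary integrals [Cipriano & Jurga, 2021]. These results leave open whether an exact formula exists.

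This paper determines when one does. Put

$$\kappa_q=\sum_j\pi_{1j}c_{1j}^{\,q}-\sum_j\pi_{2j}c_{2j}^{\,q}.$$

Thus $\kappa_1=0$ says that the average learning rate is the same after the two responses. In that classical case $m$ is constant. The main result, Theorem 1 of Section 3, implies that in *every* other case satisfying (1), $m$ has no meromorphic continuation around the origin from small positive to small negative $\theta$. In particular it is not *holonomic*: it satisfies no nontrivial linear differential equation with polynomial coefficients.

Theorem 2 of Section 4 goes further when the $c_{ij}$ are not all equal. For almost every $(\pi_{12},\pi_{21})$, $m$ then has a natural boundary and satisfies no algebraic differential equation. So it cannot be built from elementary, elliptic, modular, or holonomic functions by arithmetic, composition, and integration.

To prove Theorem 1 we regard $F_\theta$, for complex $\theta$, as a functional carried by a convex set in the plane. If $m$ could be continued, this set would be real for both signs of real $\theta$. A maximum principle would then keep it close to the real line for complex $\theta$. But the operators rotate the plane when $\theta$ is complex, and stationarity turns out to be impossible on so thin a set.

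The closest classification results that we know concern walks in the quarter plane [Kurkova & Raschel, 2012; Dreyfus, Hardouin, Roques, & Singer, 2018], and use different methods. Our convex sets are variants of the indicator diagram of Pólya [1929]. The use of accumulating poles in Section 4 follows an idea of Guttmann and Enting [1996].

We do not treat the boundary case $c_{ii}=0$, which Norman and Graham allowed, and we do not identify the exceptional set in Theorem 2.

## 2. *Some Corollaries of Theorem 1*

### 2.1 *The Asymptotic Mean*

The expected increment of $p_n$, given $p_n=p$, is $\theta W(p)$, where $W$ is a polynomial of degree at most two. Its coefficient of $p^2$ is $-\kappa_1$, and $W(0)>0>W(1)$. Its root $\rho\in(0,1)$ is the expected operator approximation to $m$.

**Corollary 1.** *Under* (1) *the following are equivalent.*

(*a*) $\kappa_1=0$.

(*b*) $m(\theta)=\rho$ *for all* $\theta$.

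(*c*) $m$ *is holonomic.*

(*d*) *On some interval* $(0,r)$, $m$ *is the sum of a convergent power series in* $\theta$.

(*e*) *On some interval* $(0,r)$, $m=H_1(y_1,\dots,y_s)/H_2(y_1,\dots,y_s)$, *where* $H_1,H_2$ *are entire and the* $y_j(\theta)$ *are holonomic.*

Since $\int W\,dF_\theta=0$, (*a*) implies (*b*), and (*b*) implies the rest. A holonomic function has finitely many singular points. Hence each of (*c*), (*d*), (*e*) continues $m$ meromorphically to a small disc slit along the negative imaginary axis, and Theorem 1 gives (*a*).

Algebraic functions are holonomic. Condition (*e*) also covers ratios of gamma and Kummer functions whose parameters and arguments are rational in $\theta$.

### 2.2 *Models with Two Learning Rates*

Computing $\kappa_1$ in three familiar submodels gives the following result.

**Corollary 2.** *Assume* (1), *and let the* $c_{ij}$ *take exactly two values.*

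(*a*) *If* $c_{1j}=c_{2j}$ *for both* $j$, *then* $m$ *is holonomic if and only if reinforcement is noncontingent, that is,* $\pi_{12}+\pi_{21}=1$.

(*b*) *If* $c_{11}=c_{22}$ *and* $c_{12}=c_{21}$, *then* $m$ *is holonomic if and only if* $\pi_{12}=\pi_{21}$.

(*c*) *If* $c_{i1}=c_{i2}$ *for both* $i$, *then* $m$ *is never holonomic.*

### 2.3 *Higher Moments*

A signed measure on four points vanishes if its moments of orders $0,1,2,3$ do. Theorem 1 therefore has this consequence.

**Corollary 3.** *Under* (1), *all the* $m_k$ *are rational in* $\theta$ *if the learning rate has the same distribution after* $A_1$ *as after* $A_2$. *Otherwise one of* $m_1,m_2,m_3$ *is not holonomic.*

### 2.4 *Corrections to the Expected Operator Approximation*

**Corollary 4.** *Under* (1) *there are numbers* $\rho_0=\rho,\rho_1,\dots$ *and* $K>0$ *such that*

$$\Big|m(\theta)-\sum_{n<N}\rho_n\theta^n\Big|\le K(KN\theta)^N\quad\text{whenever } 0<KN\theta\le1 .$$

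*Thus a suitable truncation has error* $O(e^{-\gamma/\theta})$ *for some* $\gamma>0$. *But if* $\kappa_1\ne0$, *the series does not converge to* $m$ *on any interval* $(0,r)$.

The last assertion follows from Corollary 1. It leaves open whether the series can converge to some other function.

The estimate comes from a standard iteration [cf. Neishtadt, 1984]. Let $P$ be the transition operator and $\|\cdot\|_\sigma$ the supremum norm on the complex $\sigma$-neighborhood of $[0,1]$. Take $\sigma_0/2\le\sigma\le\sigma_0$, with $\sigma_0$ so small that $\rho$ is the only zero of $W$ in the closed neighborhood. For holomorphic $f$, let $H'=(f-f(\rho))/W$ and $Tf=WH'-(PH-H)/\theta$. Then

$$\int f\,dF_\theta=f(\rho)+\int Tf\,dF_\theta .$$

Cauchy's estimate gives $\|Tf\|_{\sigma-d}\le C|\theta|d^{-1}\|f\|_\sigma$ for complex $\theta$ with $|\theta|/d$ small. Apply this $N$ times to $f(p)=p$, with $d=\sigma_0/2N$. We obtain

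$$m=\sum_{n<N}(T^nf)(\rho)+O((CN\theta)^N).$$

The sum is holomorphic and uniformly bounded for $|\theta|\le1/(2CN)$, and its $n$th term is $O(\theta^n)$. Replacing it by its Taylor polynomial proves the estimate.

## 3. *A General Non-Continuation Theorem*

**Theorem 1.** *Assume* (1). *Let* $q\ge1$, *and suppose that* $\kappa_l=0$ *for* $1\le l<q$. *If* $\kappa_q=0$, *then* $m_q$ *is rational in* $\theta$. *If* $\kappa_q\ne0$, *there is no* $r>0$ *for which* $m_q$ *extends meromorphically from* $(0,r)$ *to a connected open set containing*

$$\{\theta:\ 0<|\theta|<r,\ \operatorname{Im}\theta\ge0\}.$$

Some notation is needed. Discard events of probability zero and merge identical operators. The remaining operators are

$$g_i(p)=\alpha_ip+\theta c_i\lambda_i,\qquad \alpha_i=1-\theta c_i\qquad(1\le i\le n).$$

The pairs $(c_i,\lambda_i)$ are distinct, $\lambda_i\in\{0,1\}$, and both values of $\lambda_i$ occur. The operator $g_i$ is applied with probability $w_i(p)=a_i+b_ip$, which is positive on $(0,1)$. Adjoin $g_0(p)=p$, with $c_0=\lambda_0=0$ and $w_0=-1$.

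For complex $\theta$, call a linear functional $L$ on polynomials *stationary* if $L1=1$ and

$$\sum_{i=0}^nL(w_i\cdot f\circ g_i)=0\quad\text{for all } f. \tag{2}$$

In terms of $m_k=L(p^k)$ this reads

$$d_km_{k+1}+e_km_k+\sum_{j<k}e_{kj}m_j=0, \tag{3}$$

where the coefficients are polynomials in $\theta$, and

$$d_k=\sum_ib_i\alpha_i^k=\sum_{l=1}^k\binom kl(-\theta)^l\kappa_l,\qquad e_k=\sum_{i=0}^n\big(a_i\alpha_i^k+k\theta b_ic_i\lambda_i\alpha_i^{k-1}\big).$$

Put $c=\max c_i$ and $\alpha=1-c\theta$. Let $D$ be the disc $\{\theta:|\alpha|<1\}$ and $\Gamma$ its boundary, and put

$$A=\max(1,|\alpha|),\qquad \delta=\big||\alpha|-1\big|=c\operatorname{dist}(\theta,\Gamma)\le c|\theta|.$$

The letters $C,\gamma$ denote positive constants that may change from line to line. In local statements they may depend on the neighborhood.

The one or two operators with $c_i=c$ are called *fastest*. The *dominant* operators are $g_0$ when $|\alpha|<1$, and the fastest ones when $|\alpha|>1$. We have

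$$\alpha_i=1-\frac{c_i}c+\frac{c_i}c\alpha,\qquad |\alpha|^2-|\alpha_i|^2=(c-c_i)\Big(c_i|\theta|^2+\frac{|\alpha|^2-1}c\Big).$$

Hence, for small $\theta\notin\Gamma$,

$$|\alpha_i|=A\ \text{ if } g_i \text{ is dominant},\qquad |\alpha_i|\le(1-\gamma\delta)A\ \text{ otherwise}. \tag{4}$$

Also $|\alpha_i|<|\alpha|$ if $0<c_i<c$, $\theta\notin D$, and $\theta\ne0$.

We use three facts about subharmonic functions, among which we count the constant $-\infty$. For the first two see Ransford [1995, Chapter 3].

**(P1)** If subharmonic functions $u_k$ are locally uniformly bounded above, the upper semicontinuous regularization $u$ of $\limsup u_k$ is subharmonic, and equals $\limsup u_k$ outside a polar set. If $u\le0$, then $\limsup_k\max_Ku_k\le0$ for each compact $K$. We call $u$ the *upper limit function*.

**(P2)** Let $E$ be a connected set with more than one point. The value of a subharmonic function at a point of $\bar E$ is its upper limit along $E$, even after a polar set is removed from $E$.

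**(P3)** The subharmonic functions satisfying $u\le C\delta^{-M}$ on a domain, with $C,M$ fixed, are locally uniformly bounded above, including near $\Gamma$. This is a case of the theorem of Domar [1957], which allows any majorant $\Phi$ with $(\log^+\Phi)^2$ locally integrable.

The proof of Theorem 1 rests on four lemmas.

**Lemma 1.** *Integration against* $F_\theta$ *extends to a stationary functional that is meromorphic in* $\theta\in D$. *Near each point of* $D$ *there is a holomorphic* $h\not\equiv0$ *such that all* $hm_k$ *are holomorphic and* $|hm_k|\le C^{k+1}$.

*Proof.* Restrict $\theta$ to a smaller concentric disc. For large $R$, each $g_i$ with $i\ge1$ maps $|p|<R$ into a fixed smaller disc. Thus $Pf=\sum_{i\ge1}w_i\,f\circ g_i$ is a compact operator on the bounded holomorphic functions in $|p|<R$, and it depends holomorphically on $\theta$. Put

$$Qf=f-Pf+f(0).$$

For $0<\theta<1/c$ we have $\int Qf\,dF_\theta=f(0)$. So $Qf=0$ implies $f(0)=0$ and $Pf=f$, and convergence to $F_\theta$ gives $f=0$. Hence $Q$ is invertible for these $\theta$. By the analytic Fredholm theorem, $Q^{-1}$ is locally a holomorphic family of operators divided by a scalar holomorphic function. Take $Lf=(Q^{-1}f)(0)$. Q.E.D.

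**Lemma 2.** *Let* $u$ *be subharmonic on a domain, and let* $a<b$ *be continuous functions there. Suppose that at almost every point either* $u\le a$ *or* $u\ge b$. *If* $u<b$ *somewhere, then* $u\le a$ *everywhere.*

*Proof.* The set $\{u<b\}$ is open, and $u\le a$ throughout it by the submean inequality. By (P2), $u\le a$ at any boundary point of one of its components that lies in the domain. Such a point would belong to the set, so there is none. Q.E.D.

The next lemma uses the Wiman–Valiron idea that an entire function resembles an exponential near a point where it is largest [see Hayman, 1974].

**Lemma 3.** *Let* $\theta\notin\Gamma$ *be sufficiently small and let* $L$ *be stationary. If* $\varphi(t)=\sum m_kt^k/k!$ *is entire of order less than* $3/2$, *then*

$$|m_k|\le(e\delta^{-2})^k\max_{|t|\le\delta^{-6}}|\varphi(t)|.$$

*Proof.* Choose a dominant operator $g_*$ and write $g_*^{-1}g_i(p)=\mu_ip+\eta_i$. Applying (2) to the powers of $g_*^{-1}(p)$ gives

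$$\sum_{i=0}^ne^{\eta_it}(a_i\varphi+b_i\varphi')(\mu_it)=0. \tag{5}$$

All $|\eta_i|\le1$. For $g_*$ we have $\mu_i=1$ and $\eta_i=0$. A second dominant operator, if present, has $\mu_i=1$ and $\eta_i=\eta=\pm c\theta/\alpha$, so $|\eta|\ge\delta/2$. For the others, $|\mu_i|\le1-\gamma\delta$.

For $0<\varepsilon\le1$ put $\Psi(\tau)=\delta^{-2}\tau+\varepsilon\tau^{3/2}$. The function $|\varphi(t)|e^{-\Psi(|t|)}$ attains its maximum $M>0$ at some $t_0$. Suppose that $\tau=|t_0|\ge\delta^{-6}$, and put $X=\Psi'(\tau)$ and $x=X\bar t_0/\tau$.

Near $t_0$ the Hessian of $\Psi(|t|)$ is $O(\delta^3)$. Therefore

$$f(s)=e^{-xs}\varphi(t_0+s)/\varphi(t_0)$$

satisfies $f(0)=1$ and $|f|\le1+O(\delta)$ for $|s|\le4/\delta$. By the Borel–Carathéodory inequality, $f=1+O(\delta)$ and $f'=O(\delta)$ for $|s|\le2/\delta$. Since $|x|\ge\delta^{-2}$, all $|w_i(x)|\ge\gamma$. A dominant term of (5) at $t=t_0+s$ consequently equals

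$$\varphi(t_0)e^{xs}e^{\eta_it}w_i(x)(1+O(\delta)).$$

If there is one dominant term, take $s=0$. If there are two, moving $s$ from $0$ to $1/\eta$ multiplies the ratio of their leading parts by $e$. For one of these choices the modulus of that ratio lies outside $(2/3,3/2)$. In either case the sum of the dominant terms has modulus at least

$$\gamma M\exp\{\Psi(\tau)-2X/\delta\}.$$

For any other term, $|\mu_it|+1\le(1-\gamma\delta)\tau$, with a smaller $\gamma$. Since $\Psi'\ge X/2$ on $[\tau/2,\tau]$, Cauchy's estimate bounds that term by

$$CM\exp\{\Psi(\tau)+2\tau-\gamma\delta\tau X\}.$$

As $\delta X\ge\delta^{-1}$ and $\delta\tau\ge\delta^{-5}$, these bounds contradict (5) for small $\delta$.

Hence $|t_0|<\delta^{-6}$. Letting $\varepsilon\to0$ gives $|\varphi(t)|\le e^{|t|/\delta^2}\max_{|s|\le\delta^{-6}}|\varphi(s)|$. Now apply Cauchy's estimate on $|t|=k\delta^2$. Q.E.D.

For the last lemma, suppose that $\kappa_q$ is the first nonzero $\kappa_l$, and that $m_1,\dots,m_q$ have continuations of the kind described in Theorem 1. We may take $r$ small. We may also take the domain $\Omega$ to consist of the open upper half disc together with small discs about the points of $(-r,0)\cup(0,r)$, each missing $\Gamma$. Then $\Omega\cap D$ is connected.

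Since $d_k\not\equiv0$ for $k\ge q$, (3) continues all the moments meromorphically to $\Omega$. They define a stationary functional that agrees in $\Omega\cap D$ with that of Lemma 1. Pointwise statements about the moments will ignore a countable set, which includes their poles and the zeros of these $d_k$. Upper limit functions are computed locally, after multiplying by a common denominator. The choice of denominator does not affect them.

**Lemma 4.** *In this situation the local conclusion of Lemma 1 holds at every point of* $\Omega$, *and* $\limsup|m_k|^{1/k}\le e\delta^{-2}$ *in* $\Omega\setminus\Gamma$.

*Proof. Step 1: a pointwise bound.* Put $y_k=|m_k|/(k!)^3$ and $Y_k=\max_{j\le k}y_j$. The binomial theorem gives $|e_{kj}|\le CA^k\binom{k+1}j$ and $|e_k|\le CkA^k$. By (3),

$$|d_km_{k+1}+e_km_k|\le CA^k(k!)^3Y_{k-1}/k. \tag{6}$$

We claim that off $\Gamma$, with $k_0=\lceil\delta^{-2}\rceil$,

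$$Y_k\le Y_{k_0}\quad\text{for all } k. \tag{7}$$

The following observation will be used. Suppose that $k_0$ is any sufficiently large integer and that

$$|e_k|\ge\gamma A^k,\qquad |d_k|\le k^{-4}A^k\qquad(k\ge k_0). \tag{8}$$

If (7) fails, then $y_k>Y_{k-1}$ for some $k>k_0$. For this $k$, (6) gives

$$|d_km_{k+1}|\ge(\gamma/2)A^k|m_k|>0. \tag{9}$$

It follows that $y_{k+1}>y_k$. By induction, (9) holds for all large $k$.

For $k\ge\delta^{-2}$, (4) shows that nondominant operators contribute $O(ke^{-\gamma\sqrt k}A^k)$ to $d_k$ and $e_k$. Thus (8) holds in $D$. There $d_k$ decreases exponentially, so (9) would contradict Lemma 1. This proves (7) in $D$.

Let $B$ be the sum of the $b_i$ over the fastest operators. If $B\ne0$ and $|\alpha|>1$, then $|d_k|\ge\gamma A^k$ for $k\ge k_0$. By (6), $y_{k+1}\le CY_k/k^2$, and (7) follows.

Suppose instead that $B=0$. The fastest operators then have the same total probability $a>0$ after either response. Since $\kappa_q\ne0$, we have $a<1$, and there are exactly two other operators, with distinct rates. If their multipliers are $\alpha',\alpha''$, then

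$$d_k=(1-a)(\alpha'^k-\alpha''^k).$$

The function $A'=\max(|\alpha'|,|\alpha''|)$ satisfies $0<A'<A$ throughout $\Omega$. For a constant $b$,

$$e_k=-1+\alpha^k(a+kb\theta/\alpha)+O(kA'^k). \tag{10}$$

If $b\ne0$, then $k|b\theta|$ is large for $k\ge\delta^{-2}$. So (8) holds for $|\alpha|>1$ whether or not $b=0$.

Put $\tilde m_k=d_q\cdots d_{k-1}m_k$ for $k\ge q$. By (3) and induction, $\tilde m_k$ is a linear combination of $m_0,\dots,m_q$ whose coefficients are polynomials bounded by $e^{Ck^2}$ on $\Omega$. This is true for any value of $B$. Let $u$ be the upper limit function of $k^{-2}\log|\tilde m_k|$.

When $B=0$, at almost every point either (7) holds and $u\le\frac12\log A'$, or (9) holds and $u\ge\frac12\log A$. The first alternative occurs in $D$. By Lemma 2, $u\le\frac12\log A'$ throughout $\Omega$. Hence (7) holds wherever (8) does, even on $\Gamma$, and the claim is proved.

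*Step 2: common denominators.* In $D$ these are supplied by Lemma 1. If $B\ne0$, each point of $\Omega\setminus D$ has a neighborhood in which $d_k$ has no zeros for large $k$. By (3), a common denominator for finitely many moments serves there for all.

If $B=0$, all zeros of the $d_k$ lie on the circle $\Lambda=\{|\alpha'|=|\alpha''|\}$. This circle either equals $\Gamma$ or meets it only at $0$. On each compact arc of $\Lambda\cap\Omega$, (8) holds with a fixed $k_0$. When $\Lambda=\Gamma$ this follows from (10) and $a<1$.

Let $h$ be a local common denominator of $m_0,\dots,m_{k_0}$. The functions $hm_k$ can have poles only on $\Lambda$. By (7), each is locally bounded along $\Lambda$ off a countable set. So they have no poles.

*Step 3: uniform bounds.* The functions $k^{-1}\log|d_k|$, $k\ge q$, are subharmonic and locally uniformly bounded above in the plane. No subsequence tends locally uniformly to $-\infty$, because the coefficient of $\theta^q$ in $d_k$ has modulus at least $|\kappa_q|$. They are therefore bounded in $L^1_{\rm loc}$. The bound on $\tilde m_k$ and the submean inequality now give $|hm_k|\le e^{Ck^2}$ locally.

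Combining this with (7), we obtain

$$\frac{\log|hm_k|}{k\log k}\le C\delta^{-4}\qquad(k\ge2).$$

By (P3) these functions are locally uniformly bounded above. Let $v$ be their upper limit function. Where $v<1/3$, the order of $\varphi$ is less than $3/2$, and Lemma 3 applies off $\Gamma$. Thus almost everywhere $v\le0$ or $v\ge1/3$. Since $v\le0$ in $D$, Lemma 2 gives $v\le0$ in $\Omega$.

By (P1), $|hm_k|\le Ck^{k/6}$ locally. Hence $|h\varphi(t)|\le\exp C(1+|t|^2)$, and Lemma 3 yields

$$|hm_k|\le\exp(C\delta^{-12})(e\delta^{-2})^k .$$

This proves the second assertion. The first follows on applying (P3) to $k^{-1}\log|hm_k|$. Q.E.D.

*Proof of Theorem 1.* If $\kappa_1=\dots=\kappa_q=0$, then $d_k=0$ for $k\le q$. Moreover $e_k=k\theta W'+O(\theta^2)$, where $W'$ is a negative constant. So (3) gives $m_1,\dots,m_q$ as rational functions.

Now let $\kappa_q\ne0$, and suppose that the continuation exists. The lower moments are rational, so Lemma 4 applies, and

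$$G(z)=\sum_{k\ge0}m_kz^{-k-1}$$

is holomorphic near infinity. Equation (2) becomes

$$\sum_{i=0}^nG_i=0,\qquad G_i(z)=\alpha_i^{-1}\big[(w_iG)(g_i^{-1}z)-b_i\big]. \tag{11}$$

For a germ $H$ at infinity and $t\ne0$, let $\sigma(H,t)$ be the infimum of the $a$ for which $H$ continues holomorphically to $\operatorname{Re}(tz)>a$. Define $\sigma^*(H,t)$ in the same way with meromorphic continuation. Continuations to different half planes agree, since the intersections are convex and, when nonempty, unbounded. Thus

$$\sigma(G,t)=s_K(t),\qquad\sigma^*(G,t)=s_S(t),\qquad\text{where } s_E(t)=\sup_{z\in E}\operatorname{Re}(tz),$$

for compact convex sets $S\subset K$. The set $S$ is empty only if $G$ is rational. We have $\sigma(G_i,t)\le s_{g_iK}(t)$ and $\sigma^*(G_i,t)=s_{g_iS}(t)$. Equation (11) has the following consequence.

(∗) *The maximum over* $0\le i\le n$ *of* $\sigma(G_i,t)$ *is attained at least twice. The same is true of* $\sigma^*(G_i,t)$.

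*Real step sizes.* Choose an interval $J=[-R,R]$ containing $[0,1]$, the zeros of the $w_i$, and the solutions of $c_i(\lambda_i-z)=c_j(\lambda_j-z)$ for $c_i\ne c_j$. It is independent of $\theta$. We show that $K\subset J$ for real $\theta$. This is clear for $\theta>0$.

Let $\theta<0$. If $g_j$ is fastest and $g_i$ is not, then $g_j^{-1}g_i$ is a contraction with positive ratio and with fixed point in $J$. Hence $g_iJ\subset g_jJ$. Let $\mu<1$ be the largest of these ratios.

Suppose that $\Delta=\max_{|t|=1}(s_K(t)-s_J(t))>0$. Choose $|t|=1$ with $\operatorname{Re}t\ne0$ and $s_K(t)-s_J(t)>\mu\Delta$. Since $w_j$ has no zero outside $J$,

$$\sigma(G_j,t)=s_{g_jK}(t)>s_{g_jJ}(t)+\alpha\mu\Delta\ge s_{g_iJ}(t)+\alpha_i\Delta\ge\sigma(G_i,t).$$

If there are two fastest operators, their values differ by $c\theta\operatorname{Re}t\ne0$. In either case (∗) fails. Hence $K\subset J$.

*Complex step sizes.* Let $T_k$ be the Chebyshev polynomials. By Lemma 4, the functions $k^{-1}\log|L(T_k(p/R))|$ have an upper limit function $u$ on $\Omega$, and $u\le C+2\log(1/\delta)$. By the preceding paragraphs and (P2), $u\le0$ at real points.

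If $|\operatorname{Re}\theta|\ge|\theta|/2$, then $\delta\ge\gamma|\theta|$. At other points of the upper half disc, apply the submean inequality on the disc of radius $|\theta|/2$ about $\theta$. In both cases $u\le C\log(1/|\theta|)$ for $|\theta|\le r/2$.

Now apply the maximum principle to $u-\varepsilon\operatorname{Re}(\theta/\sqrt{-1})^{-1/2}$ in the half disc of radius $r/2$, and let $\varepsilon\to0$. It follows that $u$ is at most a constant times the harmonic measure of the semicircle. Thus $\limsup_{\theta\to0}u\le0$ in the half disc. For $z=R(\zeta+\zeta^{-1})/2$ with $|\zeta|$ large,

$$G(z)=\frac{2}{R(\zeta-\zeta^{-1})}\Big(1+2\sum_{k\ge1}L(T_k(p/R))\zeta^{-k}\Big).$$

Therefore $K$ lies in an arbitrarily small neighborhood of $J$ as $\theta\to0$.

*The contradiction.* For small $\theta>0$ the support of $F_\theta$ is infinite, since it contains a point of $(0,1)$ and all its images under iteration of $g_{12}$. So every Hankel determinant $\det(m_{i+j})_{0\le i,j\le N}$ is positive there. These determinants have only countably many zeros in $\Omega$. Elsewhere $G$ is not rational, by Kronecker's criterion, and $S$ is not empty.

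Choose such points $\theta\to0$ on the ray through $\omega=(1+\sqrt{-1})/\sqrt2$. Along a subsequence, $S$ converges in the Hausdorff metric to a real interval. Let $x$ be its right endpoint.

Fix $t$ with $\operatorname{Re}t>0$, and let $z_i\in S$ maximize $\operatorname{Re}(tg_i(z))$. Then $z_i\to x$ for every $i$. The difference $s_{g_iS}(t)-s_S(t)$ lies between the values of $\operatorname{Re}(t\theta c_i(\lambda_i-z))$ at $z_0$ and at $z_i$. Hence

$$\frac{\sigma^*(G_i,t)-s_S(t)}{|\theta|}\longrightarrow c_i(\lambda_i-x)\operatorname{Re}(t\omega).$$

The last factor is positive for $t=1$ and negative for $t=1+2\sqrt{-1}$. By (∗), both the maximum and the minimum of the numbers $c_i(\lambda_i-x)$, $0\le i\le n$, must be attained twice. But in each case one of them is attained only once:

- If $x>1$, only $i=0$ attains the maximum.
- If $0<x\le1$, only the operator of largest rate with $\lambda_i=0$ attains the minimum.
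- If $x=0$, only the operator of largest rate with $\lambda_i=1$ attains the maximum.
- If $x<0$, only $i=0$ attains the minimum.

This contradiction completes the proof. Q.E.D.

## 4. *Natural Boundaries and Algebraic Differential Equations*

In this section $c=\max c_{ij}$ and $\alpha_{ij}=1-\theta c_{ij}$. The symbols $\alpha,D,\Gamma,\delta$ are defined from $c$ as before.

**Theorem 2.** *Let the* $c_{ij}$ *be positive and not all equal. For Lebesgue almost every* $(\pi_{12},\pi_{21})\in(0,1)^2$:

(*i*) $m$ *is meromorphic in* $D$ *and has no meromorphic continuation across any point of* $\Gamma$;

(*ii*) *there is no nonzero complex polynomial* $F$ *with* $F(\theta,m,m',\dots,m^{(N)})\equiv0$.

The proof of Lemma 1 applies jointly in $\theta$ and $\pi=(\pi_{12},\pi_{21})$. Thus $m$ is meromorphic on $D\times\mathbb C^2$, and holomorphic wherever $Q$ is invertible. We examine it near the absorbing schedule $\pi^0=(1,0)$. There $p_n\to0$ for $0<\theta<1/c$, so $Q$ is invertible for these $\theta$, and hence for all $\theta\in D$ outside a discrete set.

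After interchanging the responses if necessary, one of two cases holds:

$$\text{(I)}\quad c=\max(c_{12},c_{22}),\ \ c_{12}\ne c_{22};\qquad\qquad\text{(II)}\quad c=c_{12}=c_{22}>c_{11}.$$

For $\pi_{21}=0$ and small $\pi_{11}=\varepsilon$, the stationary functional is evaluation at $0$, and $m=0$. Let $P_0$ be the corresponding transition operator. Then $U=Q^{-1}p$ satisfies $U-P_0U=p$ and $U(0)=0$. For nearby $\pi_{21}$, stationarity gives $m=L((P-P_0)U)$. Consequently

$$v(\theta,\varepsilon):=\frac{\partial m}{\partial\pi_{21}}\Big|_{\pi_{21}=0}=U(x),\qquad x=c_{21}\theta .$$

Write $v=\sum v_n(\theta)\varepsilon^n$. For a function $y$, let $\mathcal W_N[y]$ be the Wronskian, with respect to $\theta$, of all monomials of degree at most $N$ in $\theta,y,\dots,y^{(N)}$.

**Lemma 5.** *There is no open disc meeting* $\Gamma$ *to which all the* $v_n$ *continue holomorphically. Moreover* $\mathcal W_N[v]\not\equiv0$ *for every* $N$.

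*Proof in case* (I). At $\varepsilon=0$, comparison of coefficients in $U-P_0U=p$ gives $v_0=xf_1$, where

$$f_k=\sum_{l\ge0}x^l\,\frac{\prod_{j=k}^{k+l-1}(\alpha_{12}^j-\alpha_{22}^j)}{\prod_{j=k}^{k+l}(1-\alpha_{22}^j)}. \tag{12}$$

Series of this kind for commuting operators go back to Tatsuoka and Mosteller [1959]. They satisfy

$$(1-\alpha_{22}^k)f_k=1+x(\alpha_{12}^k-\alpha_{22}^k)f_{k+1}. \tag{13}$$

Suppose that $v_0$ continues to a disc $V$ centered on $\Gamma$. After moving and shrinking $V$, we may assume that $|x|\ne0,1$ on $\bar V$, and that the one of $\alpha_{12},\alpha_{22}$ other than $\alpha$ has modulus less than $\min(1,|\alpha|)$ there. By (13), all $f_k$ are holomorphic in $V$. In $V\cap D$, (12) gives $f_k\to1$ and

$$|f_k|\le\sum_l(C/\delta)^{l+1}e^{-\delta l^2/2}\le\exp(C\delta^{-2}).$$

Where $|\alpha|>1$, (13) has the form $f_{k+1}=\beta_kf_k+O(|\alpha|^{-k})$. Here $\beta_k=O(|\alpha|^{-k})$ if $\alpha=\alpha_{12}$, and $\beta_k=x^{-1}(1+O(|\alpha|^{-k}))$ if $\alpha=\alpha_{22}$. We claim that in this region

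$$f_k\to0,\qquad |f_k|\le\exp(C\delta^{-2}). \tag{14}$$

If $\alpha=\alpha_{12}$ or $|x|>1$, this follows because the $\beta_k$ are bounded and $|\beta_k|\le1-\gamma$ for $k\ge C/\delta$.

Otherwise $\alpha=\alpha_{22}$ and $|x|<1$. The functions $s_k=x^kf_k$ then satisfy

$$s_{k+1}=(1+O(|\alpha|^{-k}))s_k+O(|x/\alpha|^k)$$

where $|\alpha|>1$. So $\log|s_k|\le C\delta^{-2}$ on both sides of $\Gamma$. Since $s_k\to0$ in $V\cap D$, (P3) and Vitali's theorem give $s_k\to0$ in $V$. Solving the recurrence backward from infinity gives $|s_k|\le e^{C/\delta}|x/\alpha|^k$ for $k\ge C/\delta$. For smaller $k$ we have $|f_k|\le C^k$. This proves (14).

By (P3) the $f_k$ form a normal family in $V$. Yet they tend to $1$ on one open set and to $0$ on another. So $v_0$ continues across no point of $\Gamma$.

Next we show that all derivatives of $v_0$ have nontangential limits on a subset of $\Gamma$ of positive length. Take $\theta_0\in\Gamma$ with $0<|x|<1/8$, such that $\zeta=1-c\theta_0$ satisfies $|1-\zeta^j|\ge\gamma j^{-2}$ for some $\gamma>0$ and all $j$. Almost every point of an arc qualifies. In a nontangential approach region,

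$$|\alpha^j-\zeta^j|\le C(1-|\alpha|^j)\le C|1-\alpha^j|.$$

Hence $|1-\alpha_{22}^j|\ge\gamma j^{-2}$ there near $\theta_0$, whichever of the two rates is larger. Following Hardy and Littlewood [1946], we use Euler's identity

$$\sum_{l\ge0}\frac{z^l}{\prod_{j\le l}(1-\alpha_{22}^j)}=\exp\sum_{j\ge1}\frac{z^j}{j(1-\alpha_{22}^j)}.$$

On $|z|=1/2$ it gives $\prod_{j\le l}|1-\alpha_{22}^j|^{-1}\le C2^l$. The terms of the series for $f_1$ are thus $O(2^{-l})$, and each differentiation costs only a power of $l$. Uniform convergence gives the asserted limits.

If $\mathcal W_N[v]\equiv0$, then $v_0$ satisfies an algebraic differential equation $F=0$. Choose one of least order $M$, and of least degree in $v_0^{(M)}$. The derivative of $F$ in its last variable, evaluated along $v_0$, is holomorphic in $D$ and not identically zero. By Privalov's uniqueness theorem it cannot have nontangential limit zero on a set of positive length. So its limit is nonzero at one of the points $\theta_0$. The implicit function theorem and Cauchy's existence theorem then continue $v_0$ across $\theta_0$, which is impossible.

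*Proof in case* (II). Now

$$U(p)-U(\alpha p)=p+\varepsilon p\,[U(g_{11}(p))-U(\alpha p)].$$

The coefficient of $\varepsilon^n$ in $U$ is therefore a polynomial in $p$ of degree $n+1$. Its coefficients are rational in $\theta$, with denominators made up of the factors $1-\alpha^j$, $j\le n+1$. The factor $1-\alpha^{n+1}$ occurs only in the leading coefficient, which is

$$\prod_{j=1}^n(\alpha_{11}^j-\alpha^j)\Big/\prod_{j=1}^{n+1}(1-\alpha^j).$$

Let $n\ge1$ and let $\alpha$ be a primitive $(n+1)$th root of unity. Then $|\alpha_{11}|<1$ and $x\ne0$. Hence $v_n$ has a pole at this point, while $v_0,\dots,v_{n-1}$ do not. Such points are dense in $\Gamma$, which proves the first assertion.

If $\mathcal W_N[v]\equiv0$, the Wronskian criterion in the differential field $\mathbb C(\theta)((\varepsilon))$ gives a nontrivial polynomial equation $F(\theta,v,\dots,v^{(N)})=0$ with coefficients in $\mathbb C[[\varepsilon]]$. Take $F$ of least degree. Its linearization at $v$ is then nonzero. Write it as $\varepsilon^s(\mathcal L+O(\varepsilon))$, where $\mathcal L\ne0$ is a linear differential operator over $\mathbb C(\theta)$.

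For $n>s$, substitute $\sum_{j<n}v_j\varepsilon^j$ into $F$. By Taylor's formula the coefficient of $\varepsilon^{n+s}$ is $-\mathcal Lv_n$. So $\mathcal Lv_n$ is regular wherever $v_0,\dots,v_{n-1}$ are. New poles of $v_n$ are thus confined to the finitely many poles of the coefficients of $\mathcal L$ and zeros of its leading coefficient. This contradicts the preceding description of the poles. Q.E.D.

*Proof of Theorem 2.* If (*ii*) fails on a set of positive measure, then for some $N$ the real analytic function $\mathcal W_N[m]$ vanishes on a set of positive measure in $(\theta,\pi)$. It then vanishes identically. Dividing by a power of $\pi_{21}$ gives $\mathcal W_N[m/\pi_{21}]\equiv0$. Letting $\pi_{21}\to0$ contradicts Lemma 5.

For (*i*), fix $\theta_1\in D$ at which $Q$ is invertible for $\pi=\pi^0$. The set $\mathcal U$ of $\pi\in\mathbb C^2$ for which $Q$ is invertible at $\theta_1$ is the complement of a proper analytic set. For $\pi\in\mathcal U$, let $t_k(\pi)$ be the Taylor coefficients of $m(\cdot,\pi)$ at $\theta_1$. Let $R(\pi)$ be the radius of the largest disc about $\theta_1$ to which this germ extends meromorphically. By the theorem of Hadamard [1892],

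$$\psi_n(\pi)=\limsup_{k\to\infty}\frac1{kn}\log\big|\det(t_{k+i+j}(\pi))_{0\le i,j<n}\big|$$

decreases to $-\log R(\pi)$ as $n\to\infty$.

The upper semicontinuous regularization of $\psi_n$ is plurisubharmonic or identically $-\infty$, and equals $\psi_n$ outside a pluripolar set [Bedford & Taylor, 1982]. The decreasing limit $\psi$ of these regularizations therefore satisfies $\psi\ge-\log R$, with equality outside a pluripolar set. Since $R\ge\operatorname{dist}(\theta_1,\Gamma)$, the function $\psi$ is bounded above. It extends to $\mathbb C^2$, and is constant by Liouville's theorem for plurisubharmonic functions.

Suppose that this constant is less than $-\log\operatorname{dist}(\theta_1,\Gamma)$. Then every $m(\cdot,\pi)$, $\pi\in\mathcal U$, extends meromorphically to one disc $V$ about $\theta_1$ that crosses $\Gamma$. By the theorem of Rothstein [1950], a jointly meromorphic function whose slices all extend to a larger concentric disc extends jointly. So $m$ is meromorphic on $V\times\mathcal U$. Its poles meet $V\times\{\pi^0\}$ in a discrete set, and all the $v_n$ are holomorphic in the rest of $V$. This contradicts Lemma 5.

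Hence $R(\pi)=\operatorname{dist}(\theta_1,\Gamma)$ outside a pluripolar set. Such a set meets $\mathbb R^2$ in a set of measure zero. Letting $\theta_1$ run through a countable dense subset of $D$ proves (*i*). Q.E.D.
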